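# A short multiplier-free convergence proof for multiobjective quasi-Newton methods without line search

Claude

*Autonomous unpublished manuscript*

**Abstract** This work gives a short proof of the semi-local convergence theorem of Morovati, Basirzadeh and Pourkarimi for multiobjective quasi-Newton methods with unit steps, in a corrected form. Karush–Kuhn–Tucker multipliers, duality and continuity of the optimal value are all replaced by one fact: at the solution of the direction subproblem, no direction decreases every active model. Suppose that, on a ball, the Hessian approximations are bounded below by $aI$, the local oscillation of the Hessians is less than $\varepsilon_1$, and the approximation error is at most $\varepsilon_2$ from the first iteration on. If $\varepsilon_1+\varepsilon_2<a$ and the first step is short enough, then the steps contract by the factor $(\varepsilon_1+\varepsilon_2)/a$ and the iterates converge to a critical point. This factor is best possible. A one-dimensional example shows that the theorem as printed, which asserts a smaller factor, is false.

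**Keywords** Quasi-Newton methods · Multiobjective optimization · Semi-local convergence · Minimax subproblem

**Mathematics Subject Classification** 90C29 · 90C30 · 90C53

## 1 Introduction

In multiobjective optimization, several functions are to be minimized together, and usually no point minimizes all of them. Newton-type methods deal with this conflict without fixing weights in advance. They build a quadratic model of each objective and choose the direction that minimizes the largest model.

Fliege et al. (2009) introduced the Newton method of this type and analysed it by a Kantorovich-like induction. The method was extended to general ordering cones by Graña Drummond et al. (2014), and its convergence criteria were improved by Wang et al. (2019). Quasi-Newton versions are due to Qu et al. (2011) and Povalej (2014). Morovati et al. (2018) considered three updating formulas and removed the line search. Their main result, Theorem 7 with Corollary 2, states that under semi-local assumptions the iterates stay in a given ball, the steps decrease geometrically, and the limit is critical.

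Their proof follows Fliege et al. (2009) and Povalej (2014). It represents the direction by Karush–Kuhn–Tucker (KKT) multipliers, inserts these multipliers into a dual bound for the next optimal value, and converts that bound into one for the next step. Criticality of the limit then needs a separate continuity theorem for the optimal value.

Later analyses of related methods also rely on multipliers. The simplified framework of Chen et al. (2023) obtains them from Sion's minimax theorem and gives asymptotic rates for a sequence already known to converge; see also Chen and Yang (2026). For a regularized Newton method, Wu et al. (2026, Lemmas 3.3 and 3.4) give short one-step estimates that pass through multipliers and a stationarity measure.

In this paper, two consecutive subproblems are compared directly. The old one is tested in the direction of the new step, and the new one in the opposite direction. Each test selects one objective, and comparing these two objectives bounds the new step in a single line. The same test shows that the limit is critical. Nothing beyond elementary calculus is needed.

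The test is the classical necessary condition for a finite minimax problem (Dem'yanov and Malozemov 1974). Playing two optimality conditions against each other is a standard device for variational inequalities (Kinderlehrer and Stampacchia 1980). The outer induction is that of Fliege et al. (2009), and the step estimate itself is implicit in the multiplier proofs. The contribution here is its direct derivation.

The theorem of Morovati et al. (2018) cannot be proved exactly as printed. In its proof, two errors bounded by $\varepsilon$ and $\varepsilon/2$ are given the total bound $\varepsilon$, and the resulting statement is false. In addition, an assumption stated from an unspecified iteration $k_0$ onward is needed from the start. We prove the theorem for an arbitrary pair of error bounds, with the optimal factor. When the two bounds add up to $\varepsilon$, this gives the published radius and rate.

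Section 2 fixes the notation, and Sect. 3 describes the method. Section 4 contains the whole proof. Section 5 shows by examples that the corrections are necessary and that the factor is sharp. Section 6 compares the two proofs.

## 2 Preliminaries

Let $V\subset\mathbb R^n$ be open and let $F=(F_1,\dots,F_m)\in C^2(V,\mathbb R^m)$. The problem under study is
$$\min_{x\in V}F(x).$$
The gradient and the Hessian of $F_j$ are written $\nabla F_j$ and $HF_j$. Vectors carry the Euclidean norm and matrices the induced norm. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. The closed ball with center $x_0$ and radius $r$ is $G[x_0,r]$. The indices $i$ and $j$ range over $\{1,\dots,m\}$.

**Definition 1** (Fliege and Svaiter 2000) A point $x\in V$ is *critical* if no $v\in\mathbb R^n$ satisfies $\nabla F_j(x)^Tv<0$ for all $j$. Equivalently,
$$\max_j\nabla F_j(x)^Tv\ge0\qquad\text{for all }v\in\mathbb R^n.$$

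## 3 Quasi-Newton methods for multiobjective optimization

At an iterate $x_k\in V$, put $g_k^j=\nabla F_j(x_k)$, and let $B_k^j$ be a symmetric positive definite approximation of $HF_j(x_k)$. The model of the $j$th objective is
$$q_k^j(d)=(g_k^j)^Td+\tfrac12d^TB_k^jd,$$
and the direction subproblem is
$$\min_{d\in\mathbb R^n}\ \max_j\ q_k^j(d).\tag{1}$$
Its objective is continuous, coercive and strictly convex, so it has a unique minimizer $d_k$. Let $\alpha_k$ be the optimal value. An index $j$ is *active* at iteration $k$ if $q_k^j(d_k)=\alpha_k$.

**Algorithm 1. Quasi-Newton method with unit steps**

1. (Initialization) Take $x_0\in V$, matrices $B_0^j$ and a tolerance $\tau\ge0$. Put $k=0$.
2. (Main loop)
   - (a) Compute $d_k$ and $\alpha_k$ from (1).
   - (b) Stop if $|\alpha_k|\le\tau$. Otherwise put $x_{k+1}=x_k+d_k$.
   - (c) Form the matrices $B_{k+1}^j$, increase $k$ by one, and return to (a).

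Algorithm 2 of Morovati et al. (2018) is the case where $B_0^j=I$ and Step 2(c) uses the BFGS, self-scaling BFGS or Huang BFGS formula. The proof below does not depend on these choices.

A run may be finite, and statements about $x_k$ and $d_k$ refer to the iterations that are reached. If the algorithm does not stop at iteration $k$, then $\alpha_k\ne0$, and hence $d_k\ne0$.

## 4 Convergence analysis

We first prove two lemmas. The first is the only optimality condition that will be used.

**Lemma 1** *For every $v\in\mathbb R^n$, some index $j$ that is active at iteration $k$ satisfies*
$$(g_k^j+B_k^jd_k)^Tv\ge0.$$

*Proof* The left side is the derivative of $t\mapsto q_k^j(d_k+tv)$ at $t=0$. If it were negative for every active $j$, then $q_k^j(d_k+tv)<\alpha_k$ for these $j$ and all small $t>0$. The same inequality holds for the inactive indices by continuity. This contradicts the minimality of $\alpha_k$. □

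Let
$$e_k^j=g_{k+1}^j-g_k^j-B_k^jd_k$$
be the error with which the $j$th model predicts the next gradient. In this notation, Lemma 1 implies
$$\max_j\,(g_{k+1}^j-e_k^j)^Tv\ge0\qquad\text{for all }v\in\mathbb R^n.\tag{2}$$

**Lemma 2** *If $a>0$ and $aI\preceq B_{k+1}^j$ for all $j$, then*
$$a\|d_{k+1}\|\le\max_j\|e_k^j\|.$$

*Proof* Put $u=d_{k+1}$. By (2) with $v=u$, some $j$ satisfies $(e_k^j)^Tu\le(g_{k+1}^j)^Tu$. By Lemma 1 with $v=-u$, some $i$ that is active at iteration $k+1$ satisfies $(g_{k+1}^i)^Tu\le-u^TB_{k+1}^iu$. Therefore
$$(e_k^j)^Tu+\frac a2\|u\|^2\ \le\ q_{k+1}^j(u)\ \le\ q_{k+1}^i(u)\ \le\ -\frac a2\|u\|^2.\tag{3}$$
Hence $a\|u\|^2\le-(e_k^j)^Tu\le\|e_k^j\|\,\|u\|$. □

**Theorem 1** *Let $\{x_k\}$ be generated by Algorithm 1. Let $r,a,\delta,\varepsilon_1>0$ and $\varepsilon_2\ge0$ satisfy*
$$G:=G[x_0,r]\subset V,\qquad\rho:=\frac{\varepsilon_1+\varepsilon_2}{a}<1.$$
*Assume that, for all $j$ and all $k\ge0$,*

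1. *$aI\preceq B_k^j$ whenever $x_k\in G$;*
2. *$\|HF_j(y)-HF_j(x)\|<\varepsilon_1$ whenever $x,y\in G$ and $\|y-x\|<\delta$;*
3. *$\|(HF_j(x_k)-B_k^j)d_k\|\le\varepsilon_2\|d_k\|$ whenever $x_k,\ x_k+d_k\in G$;*
4. *$\|d_0\|<\min\{\delta,\ r(1-\rho)\}$.*

*Then*

- *(a) $x_k\in G$ for all $k\ge0$;*
- *(b) $\|d_k\|<\rho\|d_{k-1}\|$, and hence $\|d_k\|<\rho^k\|d_0\|$, for all $k\ge1$.*

*Proof* Suppose that (a) and (b) hold up to index $k$, as they trivially do for $k=0$, and that the algorithm does not stop there. By Condition 4, $0<\|d_k\|<\delta$ and
$$\|x_{k+1}-x_0\|\le\sum_{l=0}^k\rho^l\|d_0\|\le\frac{\|d_0\|}{1-\rho}<r.$$
Thus $x_{k+1}\in G$, and the segment from $x_k$ to $x_{k+1}$ lies in $G$. By the fundamental theorem of calculus,
$$e_k^j=\int_0^1\big(HF_j(x_k+td_k)-HF_j(x_k)\big)d_k\,dt+\big(HF_j(x_k)-B_k^j\big)d_k.$$
Conditions 2 and 3 therefore give
$$\|e_k^j\|<(\varepsilon_1+\varepsilon_2)\|d_k\|\qquad\text{for all }j.\tag{4}$$
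By Condition 1, Lemma 2 applies and yields $\|d_{k+1}\|<\rho\|d_k\|$. □

**Corollary 1** *Let the assumptions of Theorem 1 hold, and let $\tau=0$. Then Algorithm 1 either stops at a critical point or converges to a critical point in $G$.*

*Proof* If it stops at $x_k$, then $\alpha_k=0$. This value is attained at $d=0$, so $d_k=0$, and $x_k$ is critical by Lemma 1.

Otherwise $\sum_k\|d_k\|<\infty$, so $x_k$ tends to some $\hat x\in G$, and $e_k^j\to0$ by (4). Letting $k\to\infty$ in (2) gives $\max_j\nabla F_j(\hat x)^Tv\ge0$ for every $v$. □

**Remark 1** (Relation to the published statement) Theorem 7 of Morovati et al. (2018) has a single error parameter $\varepsilon<a$. Besides $G\subset V$, it assumes for all $j$:

- (P1) $aI\preceq B^j(x)$ and $aI\preceq HF_j(x)$ on $G$, where $B^j(x_k)=B_k^j$;
- (P2) Condition 2 with the bound $\varepsilon$;
- (P3) $\|(HF_j(x_k)-B_k^j)(y-x_k)\|<\frac\varepsilon2\|y-x_k\|$ for $y\in G\setminus\{x_k\}$ and $k\ge k_0$;
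- (P4) $\|d_0\|<\min\{\delta,\ r(1-\varepsilon/a)\}$.

It concludes that $x_k\in G$ and $\|d_k\|<(\varepsilon/a)^k\|d_0\|$. The strict inequality can only be meant for $k\ge1$. The published induction uses (P3) from $k=0$, and Example 3 shows that this is necessary. With $k_0=0$, Theorem 1 contains both natural corrections of the constant:

- If the bound in (P2) is changed to $\varepsilon/2$, then $\varepsilon_1=\varepsilon_2=\varepsilon/2$ gives exactly the published conclusions.
- If (P2) is kept, then $\varepsilon_1=\varepsilon$ and $\varepsilon_2=\varepsilon/2$ give the theorem with $3\varepsilon/2$ in place of $\varepsilon$ in the requirement $\varepsilon<a$, in (P4) and in the rate.

Conditions 2 and 3 serve only to produce (4). Likewise, the published proof uses (P2) and (P3) only to assert its inequality (34), which is $\|e_k^j\|<\varepsilon\|d_k\|$. Whenever that inequality does hold, the proof above gives the published conclusions unchanged. The lower bound on the Hessians in (P1) is not needed.

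## 5 Examples

In this section $n=1$, $V=\mathbb R$ and $\tau=0$, and all $m$ objectives equal one strongly convex function $f$. We use the BFGS update, which in one dimension coincides with the self-scaling update and gives
$$d_k=-\frac{f'(x_k)}{B_k},\qquad B_{k+1}=\frac{f'(x_{k+1})-f'(x_k)}{x_{k+1}-x_k}.$$
Assumption (P3) becomes $|f''(x_k)-B_k|<\varepsilon/2$.

**Example 1** (The printed statement fails even for $k_0=0$) Let
$$f'(0)=-1,\qquad f''(x)=0.87+0.09\max\{0,\ 1-9|x|\}.$$
Then $\int_0^1f''=7/8$, and the run from $x_0=0$, $B_0=1$ is as follows.

| $k$ | $x_k$ | $f'(x_k)$ | $f''(x_k)$ | $B_k$ | $d_k$ |
|---|---|---|---|---|---|
| 0 | $0$ | $-1$ | $0.96$ | $1$ | $1$ |
| 1 | $1$ | $-1/8$ | $0.87$ | $0.875$ | $1/7$ |
| 2 | $8/7$ | $-1/1400$ | $0.87$ | $0.87$ | $1/1218$ |
| 3 | $199/174$ | $0$ | $0.87$ | $0.87$ | $0$ |

Take $a=0.87$, $\varepsilon=0.1$, $\delta=2$ and $r=1.14$. Then (P1) is clear. The oscillation of $f''$ is $0.09<\varepsilon$, which gives (P2). The table shows that $|f''(x_k)-B_k|\le0.04<\varepsilon/2$, which gives (P3). Finally, $r(1-\varepsilon/a)=87.78/87>1$, which gives (P4). Yet both conclusions fail:
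$$|x_2-x_0|=\frac87>r,\qquad|d_1|=\frac17>\frac{10}{87}=\frac\varepsilon a|d_0|.$$
The fault lies in Lemma 3 as printed in Morovati et al. (2018). It would bound the first gradient error by $0.1$, whereas this error has absolute value $1/8$.

**Example 2** (The factor $\rho$ is best possible) Fix $a,\varepsilon_1,\varepsilon_2>0$ with $\rho<1$, and put $b=a+\varepsilon_1+\varepsilon_2$. For $0<\eta<\min\{1,\varepsilon_1\}$, let
$$f'(0)=-b,\qquad f''(x)=a+\eta+(\varepsilon_1-\eta)\max\{0,\ 1-|x|/\eta\}.$$
Start from $x_0=0$ and $B_0=b$. Then
$$d_0=1,\qquad B_1=a+\eta+\tfrac12(\varepsilon_1-\eta)\eta,\qquad d_1=\frac{b-B_1}{B_1}>0.$$
Since $f''=a+\eta$ on $[1,\infty)$, we have $B_2=B_3=a+\eta$, and the run ends at the minimizer $x_3>1$.

Conditions 1 and 2 of Theorem 1 hold. The errors $|f''(x_k)-B_k|$ are $\varepsilon_2$, $\frac12(\varepsilon_1-\eta)\eta$, $0$ and $0$, so Condition 3 holds for small $\eta$. Condition 4 holds with $\delta=2$ and $r=2/(1-\rho)$. As $\eta\to0$,
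$$\frac{|d_1|}{|d_0|}\to\frac{b-a}{a}=\rho.$$
Hence no smaller factor is valid in Theorem 1(b). Dividing $f$, $B_k$, $a$, $\varepsilon_1$ and $\varepsilon_2$ by $b$ gives the same run and the same $\rho$ with $B_0=1$.

**Example 3** (Assumption (P3) is needed from the start) Let $f(x)=x^2/4$, $x_0=2$ and $B_0=1$. Then $d_0=d_1=-1$, $B_1=B_2=1/2$ and $x_2=0$. Take $a=1/2$, $\varepsilon=0.1$, $\delta=2$ and $r=3/2$. Assumptions (P1)–(P4) hold with $k_0=1$, even with the bound $\varepsilon/2$ in (P2). However, $|d_1|=|d_0|$ and $x_2\notin G$.

## 6 Discussion and conclusion

The present proof and the published one share a Taylor estimate and a geometric series. They differ in what they need to know about the subproblem, as the following table shows. Numbers in the middle column refer to Morovati et al. (2018), where Lemma 4 and Theorem 5 are quoted from earlier papers without proof.

| Task | Published proof | Present proof |
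|---|---|---|
| Use the optimality of $d_k$ | Constrained reformulation (15), Slater's condition, the KKT theorem, formula (21) | Lemma 1 |
| Bound the next step | Comparison of $\lvert\alpha\rvert$ with $\lVert d\rVert^2$, and a dual bound on $\lvert\alpha\rvert$ (Lemma 4) | Lemma 1 with $v=\pm d_{k+1}$ |
| Show that the limit is critical | Continuity of $\alpha$, and the characterization of critical points by $\alpha=0$ (Theorem 5) | Lemma 1 with $v$ fixed |

The last replacement also removes a difficulty. Quasi-Newton matrices depend on the history of the run, so the optimal value is not naturally a function of $x$ alone, as the continuity argument requires. Passing to the limit in (2) uses only (4) and the continuity of the gradients.

The result remains semi-local, like the original. The accuracy of the matrices $B_k^j$ is an assumption and is not derived from an updating formula. Under that assumption, the multiobjective part of the analysis reduces to Lemma 1 and the chain (3), and the resulting factor is optimal.
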